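\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{Theorem}[Definition]{Theorem}
\newtheorem{Lemma}[Definition]{Lemma}
\newtheorem{Corollary}[Definition]{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}[Definition]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\fr}{\mathsf{r}}
\newcommand{\fc}{\mathsf{c}}
\newcommand{\Root}{\mathrm{Root}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Least Squares with Rationally Parametrized Convex Penalties Needs One of Four Kinds of Real Number Hardware}
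\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Real number hardware, modeled by Blum-Shub-Smale (BSS) machines, can solve certain inverse problems that digital hardware cannot. We determine how the hardware needed for an exact solution depends on the regularizer. We consider least squares problems of all dimensions, regularized by $\sum_i\lambda_i\rho(x_i)$, where $\rho$ is a fixed convex penalty on $\R^k$ and the weights $\lambda_i$ belong to the input. Suppose that the graph of $\partial\rho$ is semialgebraic and that its algebraic pieces are rational varieties. We show that a BSS machine with arbitrary additional instructions solves the problem if and only if it can perform one particular task, which is determined by $\rho$. Exactly four tasks occur: arithmetic alone, finding the real root of a polynomial that has only one, finding the roots of real-rooted polynomials, and finding the real roots of all polynomials. Two sign conditions decide the case. For every penalty with semialgebraic subdifferential, the same conditions identify the weakest of these four instructions that suffices, and arithmetic suffices precisely for the piecewise linear-quadratic penalties. For finite coercive penalties we obtain a corresponding classification of the constrained (basis pursuit) formulation.
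\end{abstract}

\section{Introduction}
This paper concerns the algorithmic solvability of finite-dimensional inverse problems. A signal $x$ is to be recovered from measurements $y\approx Ax$, as in magnetic resonance imaging or computed tomography. The usual approach minimizes the data misfit together with a convex regularizer. Common choices are the $\ell_1$ norm, weighted $\ell_p$ penalties \cite{DDD}, group norms, barrier functions and smooth edge-preserving potentials. Deep learning methods are often built to imitate the resulting reconstruction maps.

Whether such a map can be computed with a guarantee depends on the hardware. On digital hardware there are barriers even to approximation \cite{BHV,BFK23,CAH}. Boche, Fono and Kutyniok \cite{BFK22} therefore turned to Blum-Shub-Smale (BSS) machines, which calculate exactly with real numbers, and showed that these solve the real lasso. They asked how powerful a processor has to be in order to solve inverse problems, and whether solvability persists for other regularizers. We answer both questions together for a large class of convex regularizers.

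\subsection{Exact Solvability and Instruction Sets}
As in \cite{BFK22}, a machine solves a problem if it returns one exact minimizer after finitely many steps. A BSS machine has only arithmetic operations and comparisons, but a real number processor might offer more. We allow any finite list of additional instructions, with no regularity assumption and no bound on the number of arguments.

The aim is to attach to each regularizer a standard task such that a processor solves the inverse problem \emph{if and only if} it can perform that task. One might expect a different task for each regularizer, with difficulty growing with its algebraic degree. For the penalties studied here, what matters instead is where the other solutions of the optimality equations can lie: on the real axis, off it, in both places, or nowhere.

\subsection{Related Work}
The closest work is \cite{BFK22}, which is continued in \cite{BFK24}. It treats the real $\ell_1$ norm, and it replaces the complex $\ell_1$ norm by a polyhedral or polynomial substitute in order to avoid square roots. It gives no characterization of the solvable regularizers or of the instructions that the others need. Its statement on real basis pursuit requires a square root instruction; see Remark~\ref{rem:bp}.

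It is classical that piecewise linear-quadratic penalties have polyhedral optimality conditions \cite[Proposition 12.30]{RW}. Related structure underlies the exact path algorithms of Rosset and Zhu \cite{RZ}. Some other penalties, such as $|x|^p$ with $p\in\{4/3,3/2,3,4\}$, have proximal maps given by radicals \cite{CCPW}.

Bajaj \cite{Bajaj} used Galois theory to exclude solutions by radicals for particular geometric optimization problems. Algebraic degrees of generic optimization problems are computed in \cite{NR}, and Huh \cite{Huh} classified the discrete statistical models of maximum likelihood degree one. Those results concern the algebraic complexity of a solution. We also need a converse: every algebraic number of a permitted kind can be obtained from a solver. The fact that logarithmic barriers have only real critical points goes back to Varchenko \cite{Var}, and it is the model for one of our four cases.

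\subsection{Results and Impact}
Fix a convex penalty $\rho$ on $\R^k$ whose subdifferential has a semialgebraic graph. We consider the minimization of $\frac12\norm{Ax-y}^2+\sum_i\lambda_i\rho(x_i)$, where the real matrix $A$, the data $y$ and the weights $\lambda_i>0$ are inputs of arbitrary dimension. Two sign conditions on the Zariski closure of the graph define a \emph{type} $\tau(\rho)\subseteq\{\fr,\fc\}$.

We call $\rho$ rationally parametrized if the components of this closure are rational varieties over $\R$. For such penalties, Theorem~\ref{thm:pen} states that an arbitrary instruction set solves the problem if and only if it performs the task in the following table. All the examples listed are rationally parametrized, and $p>1$ is a fraction in lowest terms.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|p{5.6cm}|p{7.2cm}}
type & necessary and sufficient task & examples\\ \hline
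$\emptyset$ & arithmetic only & $|x|$, elastic net, Huber, polyhedral norms\\
$\{\fc\}$ & find the real root of a polynomial that has exactly one & $|x|^p$ with even numerator and $p\ne2$, such as $p=4/3$ or $p=4$\\
$\{\fr\}$ & find the roots of a real-rooted polynomial & $-\log x$, the Fair potential $|x|-\log(1+|x|)$\\
$\{\fr,\fc\}$ & find the real roots of any polynomial & $|x|^p$ with odd numerator, $\sqrt{1+x^2}$, the Euclidean norm for $k\ge2$
\end{tabular}
\end{center}

The four tasks are pairwise inequivalent, and the middle two are incomparable. For example, an exact solver for $p=3/2$ can be used to solve every penalty with semialgebraic subdifferential. In contrast, there is an exact solver for $p=4/3$ with which one cannot even compute square roots.

Without rational parametrization, the table still gives the weakest of the four tasks that suffices. The first row consists exactly of the piecewise linear-quadratic penalties. Outside this row, radicals and roots of bounded degree never suffice.

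For the constrained formulation with a finite coercive penalty, the answer is different (Theorem~\ref{thm:con}). Polyhedral penalties need exactly square roots. All other penalties with semialgebraic subdifferential, including $x^2$, behave as in the last row.

\subsection{Outline}
Section~\ref{sec:rnc} introduces the computing model and translates solvability into a statement about fields. Section~\ref{sec:ip} defines the inverse problems and the type of a penalty. Section~\ref{sec:main} contains the classification, and Section~\ref{sec:disc} discusses its scope. Two lemmas on convex cones are proved in the appendices.

\section{Real Number Computing}\label{sec:rnc}

\subsection{Machines with Additional Instructions}
A BSS machine \cite{BSS} is a finite program with finitely many real constants which performs field operations and comparisons on real numbers. It can decide first-order statements about the ordered field $\R$ with real parameters \cite{BPR}. We refer to \cite{BCR} for semialgebraic sets.

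\begin{Definition}
An \emph{instruction set} $\cH$ is a finite set of maps from $\bigcup_n\R^n$ to itself. An \emph{$\cH$-machine} is a BSS machine with additional nodes evaluating these maps. We say that $\cH$ \emph{solves} a problem if some $\cH$-machine halts and outputs a solution on every instance that has one. A problem is \emph{checkable} if a BSS machine can decide whether a given vector solves a given instance.
\end{Definition}

A subfield $K\subseteq\R$ is \emph{$\cH$-closed} if the maps in $\cH$ send tuples over $K$ to tuples over $K$. The \emph{$\cH$-closure} of a field is the smallest $\cH$-closed field containing it.

\begin{Lemma}\label{lem:field}
An instruction set $\cH$ solves a checkable problem if and only if there is a finitely generated field $K_1\subset\R$ with the following property. For every countable $\cH$-closed field $K\supseteq K_1$, every solvable instance over $K$ has a solution over $K$.
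\end{Lemma}
\begin{proof}
If $K_1$ contains the constants of a machine, then a computation with input over $K$ never leaves $K$. Conversely, a machine whose constants generate $K_1$ can enumerate all tuples over the $\cH$-closure of the field generated by $K_1$ and the input. This closure is countable. The machine checks each tuple and stops at the first solution.
\end{proof}

\subsection{Root Nodes}
\begin{Definition}
Let $p$ be a squarefree real polynomial with at least one real root. Its \emph{type} is the subset of $\{\fr,\fc\}$ which contains $\fr$ if and only if $p$ has a second real root, and $\fc$ if and only if $p$ has a non-real root.

For $\tau\subseteq\{\fr,\fc\}$, the problem $\Root_\tau$ asks for the increasing list of real roots of a given polynomial whose type is contained in $\tau$. The same symbol denotes the corresponding instruction, which returns $0$ on all other inputs.
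\end{Definition}

Thus $\Root_\emptyset$ solves linear equations, and the four problems are the tasks in the table. For a finite extension $L=K(\alpha)$ of subfields of $\R$, let $\tau(L/K)$ be the type of the minimal polynomial of $\alpha$. It records whether $L$ has a second real $K$-embedding and whether it has a non-real one. Hence it does not depend on $\alpha$.

The next lemma collects standard obstructions. In particular, it shows that $\Root_\tau$ solves $\Root_{\tau'}$ only if $\tau'\subseteq\tau$.

\begin{Lemma}\label{lem:sep}
Let $K\subseteq\R$ be a field.
\begin{enumerate}[(a)]
\item If $\fr\notin\tau$, the closure of $K$ under $\Root_\tau$ contains no element of degree two over $K$.
\item If $\fc\notin\tau$ and $t\in K$ is not a cube in $K$, the closure of $K$ under $\Root_\tau$ and square roots does not contain $\sqrt[3]{t}$.
\item If $p\in K[T]$ has degree $q>\max\{D,4\}$ and Galois group $S_q$, then no root of $p$ lies in the closure of $K$ under real radicals and real roots of polynomials of degree at most $D$.
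\end{enumerate}
\end{Lemma}
\begin{proof}
Each element of a closure lies in a finite tower of simple extensions of the indicated kinds.

In (a), every step has a minimal polynomial with exactly one real root, and hence has odd degree.

In (b), every step lies in a Galois extension contained in $\R$. An irreducible polynomial that acquires a root in such a step has only real roots. So $T^3-t$ remains irreducible along the tower.

In (c), the composition factors of the group of the Galois closure of the tower are cyclic or have order at most $D!$. The alternating group $A_q$ is not among them.
\end{proof}

\section{Regularized Inverse Problems}\label{sec:ip}

\subsection{Problem Setting}
A \emph{penalty} is a proper lower semicontinuous convex function $\rho:\R^k\to(-\infty,\infty]$. For $x=(x_1,\dots,x_n)\in(\R^k)^n$ and weights $\lambda_i>0$, set $R(x)=\sum_i\lambda_i\rho(x_i)$ and $N=kn$. Given $A\in\R^{m\times N}$ and $y\in\R^m$, we consider
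\begin{equation}\label{pen}
\argmin_{x\in\R^N}\ \tfrac12\norm{Ax-y}^2+R(x) \tag{pen}
\end{equation}
and, for $\varepsilon>0$,
\begin{equation}\label{con}
\argmin_{x\in\R^N}\ R(x)\quad\text{subject to}\quad\norm{Ax-y}\le\varepsilon. \tag{con}
\end{equation}
Here $\norm{\cdot}$ is the Euclidean norm. The penalty is fixed, while $m,n,A,y,\lambda$ and $\varepsilon$ are inputs. If $\rho$ is a norm, the weights can be absorbed into $A$. For $\rho(x)=|x|$ we recover the real lasso and real basis pursuit.

Write $G=\{(x,u):u\in\partial\rho(x)\}\subset\R^{2k}$. By Minty's theorem \cite[Chapter 12]{RW}, the map $\pi(x,u)=x+u$ is a homeomorphism from $G$ onto $\R^k$. Its inverse is $z\mapsto(\prox_\rho z,\,z-\prox_\rho z)$.

\emph{Except in Corollary~\ref{cor:all}, we assume that $G$ is semialgebraic.} The function $\rho$ need not be, as the example $-\log x$ shows.

A vector $x$ solves \eqref{pen} if and only if
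\begin{equation}\label{eq:kkt}
A^T(y-Ax)=(\lambda_iu_i)_{i=1}^n\quad\text{for some $u_i$ with }(x_i,u_i)\in G.
\end{equation}
If $\rho$ is finite, a feasible $x$ solves \eqref{con} if and only if some $g\in\partial R(x)$ satisfies $\ip{g}{x'-x}\ge0$ for all feasible $x'$. Both conditions are first-order, so these problems are checkable.

\subsection{The Type of a Penalty}
Let $X\subset\C^{2k}$ be the Zariski closure of $G$. For an irreducible component $Z$ of $X$, let $Z^\circ$ be the set of its points that are nonsingular on $X$, and put $G_Z=G\cap Z^\circ$.

The set $G_Z$ is open in $G$ and Zariski dense in $Z$. Hence $Z$ has dimension $k$ and is defined over $\R$. By invariance of domain, $G_Z$ is also open in the real manifold $Z^\circ(\R)$. We call $Z$ \emph{flat} if it is an affine subspace, and \emph{curved} otherwise. The pairing $\ip{\cdot}{\cdot}$ is extended bilinearly to $\C^k$.

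\begin{Definition}\label{def:type}
The \emph{type} $\tau(Z)\subseteq\{\fr,\fc\}$ of a component is given by
\begin{align*}
\fr\in\tau(Z)&\iff \ip{x'-x}{u'-u}<0\ \text{ for some }(x,u)\in G_Z,\ (x',u')\in Z^\circ(\R),\\
\fc\in\tau(Z)&\iff \ip{\im x'}{\im u'}<0\ \text{ for some }(x',u')\in Z.
\end{align*}
We set $\tau(\rho)=\bigcup_Z\tau(Z)$. The penalty is \emph{rationally parametrized} if every component is birational over $\R$ to affine space.
\end{Definition}

The graph $G$ is monotone. The type records whether its algebraic continuation violates monotonicity in a real or in an imaginary direction.

Recall that $\rho$ is \emph{piecewise linear-quadratic} (PLQ) if its domain is a finite union of polyhedra, on each of which $\rho$ is a polynomial of degree at most two.

\begin{Lemma}\label{lem:flat}
Let $Z$ be a component of $X$.
\begin{enumerate}[(a)]
\item $Z$ is flat if and only if $\tau(Z)=\emptyset$.
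\item Suppose that there are $s>0$ and $t\ge0$ such that
\begin{equation}\label{eq:st}
s\ip{\re a}{\re b}+t\ip{\im a}{\im b}\ge0
\end{equation}
for all $(a,b)=P'-P$ with $P\in G_Z$ and $P'\in Z$. Then $Z$ is flat.
\item $\tau(\rho)=\emptyset$ if and only if $\rho$ is PLQ.
\end{enumerate}
\end{Lemma}
\begin{proof}
Since $\pi(G_Z)$ is open in $\R^k$, the map $\pi:Z\to\C^k$ is dominant and generically finite. We first show that $Z$ is flat if the following two conditions hold:
\begin{enumerate}[(1)]
\item the fiber over a generic point of $\pi(G_Z)$ is a single point;
\item $\norm{\im P'}\le C(1+\norm{\pi(P')})$ for some constant $C$ and all $P'\in Z$.
\end{enumerate}
By (1), $\pi|_Z$ has a rational inverse. On a generic complex line, each coordinate of this inverse is a rational function of one variable $w$. By (2), its imaginary part is $O(1+|w|)$. It therefore has no finite pole and has degree at most one. So the inverse is affine and $Z$ is flat.

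(a) If $Z$ is flat, monotonicity of $G_Z$ gives $\ip ab\ge0$ for every real direction $(a,b)$ of $Z$. Differences of real points and imaginary parts of complex points are such directions. Thus $\tau(Z)=\emptyset$.

Conversely, let $\tau(Z)=\emptyset$. Since $\fc\notin\tau(Z)$, we have $\norm{\im P'}\le\norm{\im\pi(P')}$ on $Z$. This gives (2), and it shows that fibers over real points are real. A generic fiber lies in $Z^\circ$. Two distinct real points in one fiber differ by $(a,-a)$ with $a\ne0$. Hence $\fr\notin\tau(Z)$ gives (1).

(b) If $t>0$, define a norm on $\C^k$ by $|z|_*^2=s\norm{\re z}^2+t\norm{\im z}^2$. Then \eqref{eq:st} reads $|a|_*^2+|b|_*^2\le|a+b|_*^2$, which implies (1) and (2).

If $t=0$, let $P(z)=(x(z),u(z))$ be the local holomorphic inverse of $\pi$ near a generic point of $G_Z$. Apply \eqref{eq:st} to $P(z+i\zeta)-P(z)$ with real $z$ and small real $\zeta$. Here $\re b=-\re a$, so $\re a=0$, that is, $\re x(z+i\zeta)=x(z)$. Differentiating twice in $\zeta$ gives $x''(z)=0$. Thus $P$ is affine.

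(c) By (a), $\tau(\rho)=\emptyset$ if and only if the continuous map $\prox_\rho$ is a selection of finitely many affine maps. Such a selection is affine on the cells of a finite polyhedral subdivision \cite[Section 2.2]{Sch}. By \cite[Proposition 12.30]{RW}, $\prox_\rho$ has this form if and only if $\rho$ is PLQ.
\end{proof}

From now on, $K_0\subset\R$ is a finitely generated field over which $G$ and all components $Z$ are defined. If $\rho$ is rationally parametrized, we include the coefficients of the birational maps. If $\rho$ is polyhedral, we include those of its affine pieces.

\section{Computability of the Reconstruction Map}\label{sec:main}
We first show that suitable minimizers have only the kinds of algebraic conjugates permitted by $\tau(\rho)$. We then show that every field extension of the permitted type is generated by a minimizer. For penalties that are not rationally parametrized, this second step enlarges the base field.

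\subsection{Penalized Case}

\begin{Lemma}\label{lem:upper}
Suppose that an instance of \eqref{pen} has a minimizer, and let $K=K_0(A,y,\lambda)$. Then it has a minimizer all of whose coordinates $\alpha$ are algebraic over $K$ with $\tau(K(\alpha)/K)\subseteq\tau(\rho)$.
\end{Lemma}
\begin{proof}
For $v\in\Q^N$ and $\delta>0$, add $\frac\delta2\norm{x-v}^2$ to the objective, and let $x(\delta)$ be the unique minimizer. Let $x^*$ be the minimizer of the original problem nearest to $v$. Then $\norm{x(\delta)-v}\le\norm{x^*-v}$, and every cluster point of $x(\delta)$ as $\delta\to0$ minimizes the original objective. Hence $x(\delta)\to x^*$.

Together with suitable subgradients $u(\delta)$, the vector $x(\delta)$ satisfies
\begin{equation}\label{eq:pert}
(\lambda_iu_i)_i+A^T(Ax-y)+\delta(x-v)=0,\qquad (x_i,u_i)\in X .
\end{equation}
Solving for $v$ defines a map $(\delta,x,u)\mapsto(\delta,v)$ from $(\C\setminus\{0\})\times X^n$ to $\C^{1+N}$. It is defined over $K$, and both sides have dimension $1+N$. So there is a nonzero polynomial $g\in K[\delta,v]$ such that, whenever $\delta g(\delta,v)\ne0$, the system \eqref{eq:pert} has finitely many complex solutions and all their blocks are nonsingular points of $X$. Fix $v\in\Q^N$ with $g(\cdot,v)\ne0$.

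Choose a sequence of positive numbers $\delta\to0$, each transcendental over $K$, along which $(x(\delta),u(\delta))$ lies in one product $Z_1\times\dots\times Z_n$ of components. Let $F_\delta$ be the set of solutions of \eqref{eq:pert} in this product. It is stable under complex conjugation.

Put $Q=A^TA+\delta I$, which is positive definite, and write $(x,u)=(x(\delta),u(\delta))$. Every $(x',u')\in F_\delta$ satisfies
\begin{align*}
\sum_i\lambda_i\ip{\im x_i'}{\im u_i'}&=-\ip{\im x'}{Q\im x'},\\
\sum_i\lambda_i\ip{x_i'-x_i}{u_i'-u_i}&=-\ip{x'-x}{Q(x'-x)}.
\end{align*}
If $\fc\notin\tau(\rho)$, the first identity shows that all points of $F_\delta$ are real. If $\fr\notin\tau(\rho)$, the second shows that $(x,u)$ is its only real point.

Fix a scalar coordinate function $\ell$ on $\C^N$ and let $\alpha=\ell(x^*)$. The polynomial
\[
\prod_{(x',u')\in F_\delta}\big(T-\ell(x')\big)
\]
has coefficients in $K(\delta)$. They are the same rational functions for all $\delta$ in the sequence, because any two of these numbers are related by a $K$-automorphism of $\C$. Multiplying by a suitable element of $K(\delta)$ gives $\chi\in K[\delta,T]$ with $\chi(0,\cdot)\ne0$. In the limit, $\chi(0,\alpha)=0$.

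If $\fc\notin\tau(\rho)$, then $\chi(0,\cdot)$ is a nonzero limit of real-rooted polynomials. It is real-rooted by Hurwitz's theorem, so all conjugates of $\alpha$ are real.

If $\fr\notin\tau(\rho)$, the other points of $F_\delta$ come in conjugate pairs. Therefore $\chi(\delta,T)/(T-\ell(x(\delta)))$ does not change sign on $\R$, and neither does its limit. Hence $\alpha$ has odd multiplicity in $\chi(0,\cdot)$, and every other real root has even multiplicity. Conjugates over $K$ have equal multiplicities, so $\alpha$ has no other real conjugate.
\end{proof}

For the converse we prescribe the minimizer and construct the data. Let $K\subset L\subset\R$ be fields with $[L:K]=d\ge2$. Let $V$ be the quotient of the $K$-vector space $L$ by its subspace $K$, and let $[z]\in V$ denote the class of $z$. For $x,u\in L^k$ we abbreviate
\[
[x]\otimes u=\sum_{h=1}^k[x_h]\otimes u_h\in V\otimes_KL,
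\]
and we define $[x]\otimes[u]\in V\otimes_KV$ in the same way. The existence of data over $K$ reduces to one linear relation between such tensors.

\begin{Lemma}\label{lem:real}
Let $r_1,\dots,r_d$ be a $K$-basis of $L$. Let $w_j,\lambda_i\in K$ and $\nu\in L$ be positive, and let $(x_i,u_i)\in G\cap L^{2k}$ for $i=1,\dots,n$. Suppose that
\begin{equation}\label{eq:rel}
\sum_{i=1}^n\lambda_i\,[x_i]\otimes\nu u_i+\sum_{j=1}^dw_j\,[r_j]\otimes r_j=0 .
\end{equation}
Then there are $A\in K^{d\times N}$ and $y\in K^d$ such that $x=(x_i)_i$ minimizes
\[
x'\mapsto\tfrac12\sum_jw_j(Ax'-y)_j^2+\nu R(x'),
\]
and every minimizer $x'$ satisfies $y-Ax'=(r_j)_j$. In particular, $L\subseteq K(x')$.
\end{Lemma}
\begin{proof}
Define $A$ by the expansions $\nu\lambda_iu_{i,h}=\sum_jA_{j,(i,h)}w_jr_j$. Then \eqref{eq:rel} becomes $\sum_jw_j[(Ax)_j+r_j]\otimes r_j=0$. Hence $y\coloneqq Ax+r$ lies in $K^d$. The definition of $A$ is now precisely the optimality condition at $x$. The data term is strictly convex in $Ax'$, so all minimizers have the same residual.
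\end{proof}

For instance, take $\rho(x)=-\log x$, $K=\Q$, the single point $(\sqrt2,-1/\sqrt2)$, $\lambda_1=2$, $r=(\sqrt2,1)$ and $w_j=\nu=1$. The construction returns the objective $\frac12(x^2+1)-2\log x$, whose minimizer is $\sqrt2$.

To find relations \eqref{eq:rel} in general, we pass to real coefficients. Number the $K$-embeddings $L\to\C$ by $j=1,\dots,d$, with $j=1$ the inclusion, and let $\bar\jmath$ index the conjugate embedding. Then
\[
L_\R\coloneqq L\otimes_K\R=\{z\in\C^d:z_{\bar\jmath}=\overline{z_j}\}
\]
with coordinatewise multiplication, and $L$ is dense in $L_\R$. We call the sets $v=\{j,\bar\jmath\}$ \emph{places}. Subtracting the first coordinate identifies $V_\R=L_\R/\R$ with a direct sum over the places $v\ne1$. Each real place contributes a copy of $\R$, and each complex place a copy of $\C$.

\begin{Definition}
A \emph{configuration} on a component $Z$ is a tuple $(P_1,\dots,P_d)\in(Z^\circ)^d$ with $P_{\bar\jmath}=\overline{P_j}$ and $P_1\in G_Z$. We regard it as a pair $(x,u)\in L_\R^k\times L_\R^k$.
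\end{Definition}

\begin{Lemma}\label{lem:coneA}
Suppose that $\tau(L/K)\subseteq\tau(\rho)$. Let $\mathcal C\subseteq V_\R\otimes V_\R$ be the convex cone generated by the tensors $[x]\otimes[u]$ of all configurations on all components. Then the interior of $\mathcal C$ contains a symmetric negative definite tensor.
\end{Lemma}

The proof is given in Appendix~\ref{app:A}. Next we replace configurations by actual points. An extension $K'/K$ is \emph{regular} if it is linearly disjoint from the algebraic closure of $K$. Such an extension preserves irreducibility and Galois groups of polynomials over $K$. In particular, $LK'/K'$ has degree $d$ and gives the same space $L_\R$.

\begin{Lemma}\label{lem:points}
Let $K\supseteq K_0$ be countable, and let finitely many nonempty open sets of configurations be given. There is a regular extension $K'\subset\R$ of $K$ such that each set contains the tuple of conjugates over $K'$ of a point in $G\cap(LK')^{2k}$. If $\rho$ is rationally parametrized, one can take $K'=K$.
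\end{Lemma}
\begin{proof}
If $Z$ has a birational parametrization $\gamma$ over $K_0$, the configurations of the form $\gamma(t)$ with $t\in L_\R^k$ are dense. It suffices to approximate $t$ by a point of $L^k$.

In general, let $W$ be the Weil restriction from $L$ to $K$ of $Z^\circ$ \cite[Section 7.6]{BLR}. It is a smooth $K$-variety with $W(K')=Z^\circ(L\otimes_KK')$, and over $\C$ it is isomorphic to the irreducible variety $(Z^\circ)^d$. The configurations on $Z$ form an open subset of $W(\R)$.

Take the product of one such variety for each of the given sets. It has countably many proper closed $K$-subvarieties, and the real points of each are nowhere dense. By Baire's theorem, the product of the given sets contains a point that is generic over $K$. Its coordinates generate a field $K'\subset\R$ isomorphic to the function field of a geometrically irreducible variety. Such a field is regular over $K$.
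\end{proof}

We use two elementary facts about cones. First, an interior point of a convex cone is interior to the cone spanned by finitely many of its generators, and remains so when these are perturbed slightly. Second, if the point and the generators are defined over a field $K'$, the nonnegative coefficients can be chosen in $K'$, by Carath\'eodory's theorem.

\begin{Lemma}\label{lem:lower}
Let $K\supseteq K_0$ be countable and suppose that $\tau(L/K)\subseteq\tau(\rho)$. There are a regular extension $K'\subset\R$ of $K$ and a solvable instance of \eqref{pen} over $K'$ such that $L\subseteq K'(x')$ for every minimizer $x'$. If $\rho$ is rationally parametrized, one can take $K'=K$.
\end{Lemma}
\begin{proof}
By Lemma~\ref{lem:coneA} and the density of $V$ in $V_\R$, there is a basis $[r_1],\dots,[r_{d-1}]$ of $V$ such that $-\sum_j[r_j]\otimes[r_j]$ is interior to $\mathcal C$. Lemma~\ref{lem:points} and the two facts above give $K'$, points $(x_i,u_i)\in G\cap(LK')^{2k}$ and positive $\lambda_i\in K'$ with
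\[
\sum_i\lambda_i[x_i]\otimes[u_i]=-\sum_{j<d}[r_j]\otimes[r_j].
\]
Lifting the second factor, we obtain $c_j\in K'$ with
\[
\sum_i\lambda_i[x_i]\otimes u_i=-\sum_{j<d}[r_j]\otimes(r_j+c_j).
\]
Replace $r_j$ by $r_j+c_j$ and put $r_d=1$. Since $[r_d]=0$, this is \eqref{eq:rel} for $LK'/K'$ with $w_j=\nu=1$. Now apply Lemma~\ref{lem:real}.
\end{proof}

These lemmas yield the main result.

\begin{Theorem}\label{thm:pen}
Let $\rho$ be a penalty whose subdifferential has a semialgebraic graph.
\begin{enumerate}[(i)]
\item The instruction $\Root_\tau$ solves \eqref{pen} if and only if $\tau(\rho)\subseteq\tau$. In particular, a BSS machine without additional instructions solves \eqref{pen} if and only if $\rho$ is PLQ.
\item If $\rho$ is not PLQ, then there is no $D$ for which real radicals and real roots of polynomials of degree at most $D$ together solve \eqref{pen}.
\item If $\rho$ is rationally parametrized, then an arbitrary instruction set solves \eqref{pen} if and only if it solves $\Root_{\tau(\rho)}$.
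\end{enumerate}
\end{Theorem}
\begin{proof}
By Lemmas~\ref{lem:field} and~\ref{lem:upper}, every instruction set that solves $\Root_{\tau(\rho)}$ solves \eqref{pen}. This proves sufficiency in (i) and (iii).

Now suppose that an $\cH$-machine solves \eqref{pen}. Let $K_1\supseteq K_0$ be a finitely generated field containing its constants. Lemma~\ref{lem:lower} has the following consequence:
\begin{quote}
$(\ast)$ If $K\supseteq K_1$ is countable and $\tau(L/K)\subseteq\tau(\rho)$, then $L$ lies in the $\cH$-closure of a regular extension $K'$ of $K$. For rationally parametrized $\rho$, one can take $K'=K$.
\end{quote}

(i) Let $\cH=\{\Root_\tau\}$. Choose $t>0$ transcendental over $K_1$ and put $K=K_1(t)$. If $\fr\in\tau(\rho)\setminus\tau$, apply $(\ast)$ to $L=K(\sqrt t)$. If $\fc\in\tau(\rho)\setminus\tau$, apply it to $L=K(\sqrt[3]t)$. This contradicts part (a) or (b) of Lemma~\ref{lem:sep} for the field $K'$. The last assertion follows from Lemma~\ref{lem:flat}(c).

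(ii) Here $\tau(\rho)\neq\emptyset$. Take an odd $q>\max\{D,4\}$ and a monic polynomial of degree $q$ whose other coefficients are algebraically independent over $K_1$. Choose it with $q$ real roots if $\fr\in\tau(\rho)$, and with exactly one real root otherwise. Let $K$ be generated over $K_1$ by its coefficients, and let $L$ be generated over $K$ by a real root. The Galois group over $K$, and hence over $K'$, is $S_q$. So $(\ast)$ contradicts Lemma~\ref{lem:sep}(c).

(iii) Let $K\supseteq K_1$ be countable and $\cH$-closed, and let $\alpha$ be a real root of an instance of $\Root_{\tau(\rho)}$ over $K$. The minimal polynomial of $\alpha$ divides this instance, so $\tau(K(\alpha)/K)\subseteq\tau(\rho)$. By $(\ast)$ we have $\alpha\in K$. Lemma~\ref{lem:field} shows that $\cH$ solves $\Root_{\tau(\rho)}$.
\end{proof}

\begin{Remark}
The instances constructed above have $m=d$ measurements. Repeating a point $(x_i,u_i)$ and splitting its weight increases $N$ without affecting \eqref{eq:rel}. The theorem therefore also holds if only underdetermined instances, with $m<N$, are admitted.
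\end{Remark}

For machines with bounded running time, no assumption on $G$ is needed.

\begin{Corollary}\label{cor:all}
Let $\rho$ be any proper lower semicontinuous convex function on $\R^k$. A BSS machine solves \eqref{pen} in a number of steps bounded in terms of $m$ and $n$ if and only if $\rho$ is PLQ.
\end{Corollary}
\begin{proof}
With $n=1$, $A=I$ and $\lambda_1=1$, such a machine computes $\prox_\rho$ by a finite computation tree. So $\prox_\rho$ and $G$ are semialgebraic, and Theorem~\ref{thm:pen}(i) applies. Conversely, if $\rho$ is PLQ, then $G$ is a finite union of polyhedra. Thus \eqref{eq:kkt} is a finite disjunction of systems of linear inequalities, which Fourier--Motzkin elimination solves in bounded time.
\end{proof}

\subsection{Constrained Case}
In this subsection $\rho$ is finite and coercive, that is, $\rho(x)\to\infty$ as $\norm x\to\infty$. It is \emph{polyhedral} if it is a maximum of finitely many affine functions.

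\begin{Lemma}\label{lem:sqrt}
Every instruction set that solves \eqref{con} computes square roots of positive numbers. If $\rho$ is polyhedral, the converse holds.
\end{Lemma}
\begin{proof}
Let $\xi$ be the first scalar coordinate of $x$. Take $Ax=(\xi,0)$, $y=(c,t)$ with $|t|<1$, and $\varepsilon=1$. The function $\xi\mapsto\min\{\rho(z):z_1=\xi\}$ is convex and coercive, so it is strictly increasing on $[c-1,\infty)$ for a large integer $c$. Every minimizer then has
\begin{equation}\label{eq:sqrt}
\xi=c-\sqrt{1-t^2}.
\end{equation}
For $s>0$ and $t=(1-s)/(1+s)$, the root equals $2\sqrt s/(1+s)$. This proves the first claim.

Now let $\rho$ be polyhedral, and consider a solvable instance over a field $K\supseteq K_0$ with optimal value $t^*$. Consider also the quadratic programs of minimizing $\norm{Ax-y}^2$ subject to $R(x)\le t$. For $t=t^*$, their solutions solve \eqref{con}.

The triples consisting of $t$, a solution $x$ and its Lagrange multipliers form a finite union of polyhedra defined over $K$. Let $\Pi$ be one of them on which $t^*$ occurs. On $\Pi$, the vector $Ax$ is determined by $t$. Since $\Pi$ is convex, $Ax$ is an affine function of $t$ with coefficients in $K$.

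The values of $t$ on $\Pi$ form an interval whose finite endpoints lie in $K$, and $t^*$ is its least point with $\norm{Ax-y}^2\le\varepsilon^2$. So $t^*$ has degree at most two over $K$. The nonempty polyhedron $\Pi\cap\{t=t^*\}$ has a point over $K(t^*)$. Lemma~\ref{lem:field} completes the proof.
\end{proof}

For other penalties, we can choose the Lagrange multiplier $\nu$ in $L$ rather than in $K$. In exchange, the squared residual must lie in $K$. Let $\mathcal S$ be the space of symmetric tensors in $L_\R\otimes L_\R$ that the multiplication map $a\otimes b\mapsto ab$ sends into $\R\cdot1$. This space is defined over $K$. Let $\mathcal S_+$ be its open subset of positive definite tensors.

\begin{Lemma}\label{lem:coneB}
Suppose that $\rho$ is not polyhedral, and let $L/K$ be any extension of degree $d\ge2$ inside $\R$. There is a positive $\nu\in L$ such that $V_\R\otimes L_\R$ is generated, as a convex cone, by the image of $\mathcal S_+$ and the tensors $[x]\otimes\nu u$ of all configurations. Moreover, $\mathcal S_+\ne\emptyset$.
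\end{Lemma}

The proof is given in Appendix~\ref{app:B}.

\begin{Theorem}\label{thm:con}
Let $\rho$ be a finite coercive penalty whose subdifferential has a semialgebraic graph. If $\rho$ is polyhedral, an instruction set solves \eqref{con} if and only if it computes square roots. If $\rho$ is not polyhedral, the following hold.
\begin{enumerate}[(i)]
\item $\Root_\tau$ solves \eqref{con} if and only if $\tau=\{\fr,\fc\}$.
\item Real radicals and real roots of bounded degree together do not solve \eqref{con}.
\item If $\rho$ is rationally parametrized, then an arbitrary instruction set solves \eqref{con} if and only if it solves $\Root_{\{\fr,\fc\}}$.
\end{enumerate}
\end{Theorem}
\begin{proof}
The polyhedral case is Lemma~\ref{lem:sqrt}. In general, the solution set of an instance over $K\supseteq K_0$ is semialgebraic over $K$. If it is nonempty, it contains a point algebraic over $K$. With Lemma~\ref{lem:field}, this proves sufficiency in (i) and (iii).

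Let $\rho$ be non-polyhedral, let $K\supseteq K_0$ be countable, and let $L\subset\R$ be any proper finite extension of $K$. Fix $S_1\in\mathcal S_+$ defined over $K$. By Lemmas~\ref{lem:coneB} and~\ref{lem:points}, the image of $-S_1$ is a nonnegative $K'$-combination of generators defined over a regular extension $K'$. Here $K'=K$ in the rationally parametrized case.

Adding $S_1$ to the terms from $\mathcal S_+$ gives a tensor $S\in\mathcal S_+$ over $K'$ whose image is $-\sum_i\lambda_i[x_i]\otimes\nu u_i$. Diagonalize it as $S=\sum_jw_jr_j\otimes r_j$, with a basis $(r_j)$ of $LK'$ and positive $w_j\in K'$. Then \eqref{eq:rel} holds. Moreover, $\varepsilon^2\coloneqq\sum_jw_jr_j^2$ lies in $K'$, because $S\in\mathcal S$.

Take $A$ and $y$ from Lemma~\ref{lem:real} and multiply their $j$-th rows by $\sqrt{w_j}$. Then $x$ minimizes $\frac12\norm{Ax-y}^2+\nu R(x)$, and $\norm{Ax-y}=\varepsilon$. Hence $x$ solves \eqref{con}, and every solution $x'$ of \eqref{con} minimizes the same penalized objective. Thus $L\subseteq K'(x')$.

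So statement $(\ast)$ in the proof of Theorem~\ref{thm:pen} holds for \eqref{con} and all $L$, provided that the closure is also taken under square roots. By Lemma~\ref{lem:sqrt}, this does not enlarge the closure. The three arguments following $(\ast)$ now apply with $\{\fr,\fc\}$ in place of $\tau(\rho)$.
\end{proof}

\begin{Remark}\label{rem:bp}
Real basis pursuit is stated in \cite{BFK22} to be solvable without additional instructions. Equation \eqref{eq:sqrt} shows that this fails when the coordinates themselves must be output. The optimization algorithm of \cite{BPR} used there returns an algebraic description of a minimizer. Theorem~\ref{thm:con} shows that a square root node is exactly what has to be added. The results of \cite{BFK22} on the lasso are unaffected.
\end{Remark}

\subsection{Types of Common Penalties}
We now verify the table in the introduction. The penalties in its first row are PLQ. Multiplying $\rho$ by a positive constant does not change its type.

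\emph{Powers.} Let $\rho(x)=|x|^p/p$ with $p=1+a/b$, where $a,b$ are coprime positive integers. The components are the rational curves $\pm\{(s^b,s^a):s\in\C\}$.

If $a$ and $b$ are odd, which means that $p$ has even numerator, then all real points lie on $G$. Hence $\fr\notin\tau(\rho)$. Otherwise the parameters $s=1$ and $s=-2$ show that $\fr\in\tau(\rho)$.

If $p\ne2$, the function $\sin(a\varphi)\sin(b\varphi)$ is nonzero and has mean zero. It is negative somewhere, so a point with $s=e^{i\varphi}$ shows that $\fc\in\tau(\rho)$.

\emph{Barrier and Fair potential.} The components are $u=-1/x$ for the barrier and $u=x/(1\pm x)$ for the Fair potential. These M\"obius maps preserve the upper half-plane, so $\fc\notin\tau(\rho)$. Points on opposite sides of the pole show that $\fr\in\tau(\rho)$.

\emph{The potential $\sqrt{1+x^2}$.} The only component is $u^2(1+x^2)=x^2$. It is parametrized by $x=(s-1/s)/2$ and $u=(s^2-1)/(s^2+1)$, and it is invariant under $u\mapsto-u$. Reflecting a real point of $G$, and a nearby non-real point, shows that $\tau(\rho)=\{\fr,\fc\}$.

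\emph{Norms.} For norms, the two middle types do not occur.

\begin{Lemma}
Every non-polyhedral semialgebraic norm has type $\{\fr,\fc\}$.
\end{Lemma}
\begin{proof}
A PLQ norm is polyhedral by homogeneity, so there is a curved component $Z$. The graph $G$ is invariant under $(x,u)\mapsto(tx,u)$ for $t>0$. Hence $Z$ and $Z^\circ$ are invariant for all $t\in\C\setminus\{0\}$.

The function $\ip{x'}{u'-u}$ does not vanish identically on $Z\times Z$. Otherwise the vectors $x'$ would be orthogonal to all differences of vectors $u$, and $Z$ would lie in an affine space of dimension $k$.

So this function is nonzero at some pair in $G_Z\times G_Z$. Scaling $x'$ by a large real number of suitable sign gives $\fr\in\tau(Z)$. The pairs $(\overline{P'},P')$ are also Zariski dense in $Z\times Z$, so $\ip{x'}{\im u'}\ne0$ at some point of $Z$. Scaling $x'$ by a suitable complex number gives $\fc\in\tau(Z)$.
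\end{proof}

This applies to the Euclidean norm for $k\ge2$, and to the nuclear norm on matrices with at least two rows and two columns. The Euclidean norm is rationally parametrized, since its components are $\{x=0\}$ and $\{(te,e):\ip ee=1\}$.

\section{Discussion}\label{sec:disc}
Exact solvability by arithmetic alone is tied to piecewise linear-quadratic structure. Among semialgebraic norms, only the polyhedral ones lead to penalized problems that a BSS machine solves. This explains why the polyhedral substitute of \cite{BFK22} succeeds for the lasso. For rationally parametrized penalties, the necessary hardware is determined completely. It depends on the formulation as well: the penalty $x^2$ needs only arithmetic in \eqref{pen}, but it needs all real roots in \eqref{con}.

There is also a consequence for deep learning. Consider networks whose nonlinearities come from a finite list of semialgebraic maps, such as the ReLU and $(\lambda,z)\mapsto\prox_{\lambda\rho}(z)$. They can be evaluated with roots of bounded degree. If $\rho$ has a semialgebraic subdifferential and is not PLQ, then by Theorem~\ref{thm:pen}(ii) no machine with these instructions can build and evaluate networks that solve \eqref{pen} exactly in all dimensions. This holds even if the depth depends on the input.

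The scope of the results is limited in several ways. They concern exact solutions; a BSS machine can approximate a minimizer of any of these semialgebraic problems by testing rational candidates with Tarski's procedure. The reductions come with no bound on running time. The lower bounds use arbitrary real matrices and weights, and we have not studied restricted classes such as complex-linear or Fourier sampling operators. Finally, we do not know whether part (iii) of either theorem holds without rational parametrization, since the proof needs points of the graph over a prescribed field.

\appendix

\section{Proof of Lemma~\ref{lem:coneA}}\label{app:A}
Since $d\ge2$, the type $\tau(L/K)$ is nonempty, and so is $\tau(\rho)$. By Lemma~\ref{lem:flat}(a), there is a curved component.

\medskip\noindent
\emph{Step 1: $\mathcal C$ contains a symmetric negative definite tensor.}
It suffices to find, for each place $v\ne1$, such a tensor on the summand of $V_\R$ belonging to $v$. We use configurations that equal $P'\in Z^\circ$ at $v$ and equal $P\in G_Z$ at all other places. With $(a,b)=P'-P$, the tensor of such a configuration is $\sum_ha_h\otimes b_h$, supported on that summand.

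If $v$ is real, then $\fr\in\tau(\rho)$. The tensor is the scalar $\ip ab$, which is negative for suitable $Z$, $P$ and $P'$.

If $v$ is complex, choose $Z$ with $\fc\in\tau(Z)$. This component is curved. In the real basis $1,i$ of $\C$, the sum of the tensors for $P'$ and $\overline{P'}$ is
\[
2\begin{pmatrix}\ip{\re a}{\re b}&0\\0&\ip{\im a}{\im b}\end{pmatrix}.
\]
Suppose that no nonnegative combination of these matrices is negative definite. Separation in $\R^2$ gives $s,t\ge0$, not both zero, such that \eqref{eq:st} holds for all $P\in G_Z$ and $P'\in Z^\circ$. By continuity it holds for all $P'\in Z$. The case $s=0$ contradicts $\fc\in\tau(Z)$, and the case $s>0$ contradicts Lemma~\ref{lem:flat}(b).

\medskip
For the next two steps, fix a curved component $Z$ and a point $P\in G_Z$. A linear functional $B$ on $V_\R\otimes V_\R$ is a bilinear form on $V_\R$. After complexification, it is given by a $d\times d$ matrix $(B_{jl})$ with zero row and column sums. Its value on a configuration with $P_j=(x^j,u^j)$ is
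\[
F(P_1,\dots,P_d)=\sum_{j,l}B_{jl}\ip{x^j}{u^l}.
\]
This value is unchanged when all $P_j$ are translated by the same vector. We may therefore assume that $P=0$.

\medskip\noindent
\emph{Step 2: if $F$ vanishes on all configurations on $Z$ near $(0,\dots,0)$, then $B=0$.}
These configurations form a totally real submanifold of $(Z^\circ)^d$ of maximal dimension. So $F$ vanishes on the irreducible variety $Z^d$. Setting all arguments but one, and then all but two, equal to zero gives
\[
B_{jl}\ip{x}{u'}+B_{lj}\ip{x'}{u}=0\qquad(j\ne l)
\]
for all $(x,u),(x',u')\in Z$. By bilinearity, this holds on the linear span $E$ of $Z$. Since $Z$ is curved, $\dim E>k$.

If both coefficients are nonzero, the displayed form is nondegenerate on $\C^{2k}$, which forces $\dim E\le k$. If exactly one is nonzero, the two projections of $E$ to $\C^k$ are orthogonal, which again forces $\dim E\le k$. Hence all off-diagonal entries of $B$ vanish. The zero row sums then give $B=0$.

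\medskip\noindent
\emph{Step 3: if $B$ is antisymmetric and nonnegative on $\mathcal C$, then $B=0$.}
Write $\omega((x,u),(x',u'))=\ip{x}{u'}-\ip{x'}{u}$. Then $F=\sum_{j<l}B_{jl}\,\omega(P_j,P_l)$. Grouping the terms by places gives
\[
F=\sum_vF_v(P_v)+\sum_{v<w}F_{vw}(P_v,P_w),
\]
where each term vanishes if one of its arguments is zero. Near $0$, the points $P_v$ vary independently, in $Z^\circ(\R)$ for real $v$ and in $Z^\circ$ for complex $v$. This includes $v=1$, because $G_Z$ is open in $Z^\circ(\R)$.

For real $v$ we have $F_v=0$. For complex $v$, the function $F_v$ is nonnegative and changes sign under conjugation, so it vanishes as well. It follows that each $F_{vw}$ is nonnegative near $(0,0)$.

If $v$ and $w$ are real, then $F_{vw}$ changes sign when its arguments are exchanged, so it vanishes. If one of them, say $v$, is complex, then $F_{vw}(\cdot,P_w)$ is the real part of a holomorphic function on $Z^\circ$ with a local minimum at $0$. It vanishes near $0$ by the open mapping theorem. Thus $F=0$ near $(0,\dots,0)$, and Step 2 applies.

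\medskip\noindent
\emph{Step 4: conclusion.}
By Step 2, the cone $\mathcal C$ lies in no hyperplane, so its interior is nonempty. Suppose that this interior contains no symmetric negative definite tensor. Separation gives $B\ne0$ that is nonnegative on $\mathcal C$ and on all symmetric positive definite tensors.

The symmetric part of $B$ is therefore positive semidefinite. It is also nonnegative on the negative definite tensor from Step 1, so it is zero. Step 3 gives $B=0$, a contradiction. \qed

\section{Proof of Lemma~\ref{lem:coneB}}\label{app:B}
For $\nu\in L_\R$ and $a>0$ with $\nu+a$ invertible, put
\[
\xi_a=(\nu+a)^{-1},\qquad r_a=\nu\xi_a=1-a\xi_a .
\]

\noindent
\emph{Step 1: choice of $\nu$.}
We claim that there is a positive $\nu\in L$, with distinct nonzero conjugates, such that finitely many classes $[r_a^2]$ generate $V_\R$ as a convex cone.

Choose distinct numbers $t_v\in(0,1)$ for the places $v\ne1$. For $\eta>0$, define $\nu\in L_\R$ by $\nu_1=1$, by $\nu_v=-t_v$ at the other real places, and by $\nu_v=-t_v+i\eta$ at the complex places. Let $e_v$ be the unit of the summand of $V_\R$ belonging to $v$. As $\eta\to0$, we have the following limits.
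\begin{itemize}
\item For complex $v$ and $a=t_v+\eta s$, we have $\eta^2[r_a^2]\to t_v^2(s+i)^{-2}e_v$. For $s\in\{0,\pm\sqrt3\}$, the arguments are $\pi$ and $\mp\pi/3$. These three vectors generate the summand $\C$ as a cone.
\item For real $v$ and $a=t_v+\eta$, we have $\eta^2[r_a^2]\to t_v^2e_v$.
\item For a fixed large $a$, the $v$-th coordinate of $[r_a^2]$ tends to $t_v^2/(a-t_v)^2-1/(a+1)^2$. This is negative for every $v$.
\end{itemize}
Together, the limit vectors generate $V_\R$ as a cone. This property is stable under small perturbations. So we may fix a small $\eta$ and then replace $\nu$ by a nearby element of $L$, which proves the claim.

A finite set that generates a vector space as a cone satisfies a linear relation with all coefficients positive. Hence there are distinct $a_1,\dots,a_M>0$, with $M\ge d$, and $c_l>0$ such that $\sum_lc_l[r_{a_l}^2]=0$. By Cauchy's determinant formula, the $\xi_{a_l}$ span $L_\R$. Since $\nu$ is invertible, so do the $r_{a_l}$. Therefore
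\[
S_0=\sum_lc_l\,r_{a_l}\otimes r_{a_l}\in\mathcal S_+ .
\]

\noindent
\emph{Step 2: a second-order inequality.}
Let $B$ be a linear functional on $V_\R\otimes L_\R$ that is nonnegative on all generators in the lemma. We regard it as a bilinear form on $L_\R$ with $B(1,\cdot)=0$. It suffices to show that $B=0$.

Since $G$ is semialgebraic and $\rho$ is finite, $\nabla\rho$ is analytic on finitely many connected open sets with dense union. If the Hessian vanished on all of them, $\rho$ would be polyhedral. So there are $x_0,e\in\R^k$ with $\kappa\coloneqq\ip{e}{\nabla^2\rho(x_0)e}>0$. We may assume that $(x_0,\nabla\rho(x_0))$ lies in some $Z^\circ$. Near this point, $Z$ is the graph of the holomorphic extension of $\nabla\rho$.

For $\xi\in L_\R$ and small real $\delta$, the points $x^j=x_0+\delta\xi_je$ and $u^j=\nabla\rho(x^j)$ form a configuration. The value of $B$ on its tensor is
\[
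\delta\ip{e}{\nabla\rho(x_0)}B(\xi,\nu)+\delta^2\kappa\,B(\xi,\nu\xi)+O(\delta^3).
\]
Adding the values for $\delta$ and $-\delta$ and letting $\delta\to0$ yields
\begin{equation}\label{eq:psd}
B(\xi,\nu\xi)\ge0\qquad\text{for all }\xi\in L_\R .
\end{equation}

\noindent
\emph{Step 3: conclusion.}
Since $r_a=1-a\xi_a=\nu\xi_a$, we have $B(r_a,r_a)=-aB(\xi_a,\nu\xi_a)\le0$. On the other hand, $B(S_0)\ge0$. Hence $B(S_0)=0$, and $B(\xi_{a_l},\nu\xi_{a_l})=0$ for all $l$.

The functional $B$ is nonnegative on the open subset $\mathcal S_+$ of $\mathcal S$ and vanishes at a point of it. So it vanishes on $\mathcal S$. The complexification of $\mathcal S$ consists of the symmetric matrices with constant diagonal. Therefore $B_{jl}+B_{lj}=0$ for $j\ne l$.

The quadratic form in \eqref{eq:psd} is positive semidefinite and vanishes on a spanning set, so it is zero. This means $B_{jl}\nu_l+B_{lj}\nu_j=0$ for all $j,l$. Combining the two identities gives $B_{jl}(\nu_l-\nu_j)=0$ and $B_{jj}\nu_j=0$. Since the $\nu_j$ are distinct and nonzero, $B=0$. \qed

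\end{document}
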